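# Nearly Incentive Compatible Pricing Equilibria with Income Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

When buyers of a homogeneous good have quasi-linear preferences and diminishing marginal utility, nonlinear and non-anonymous market clearing prices can remove every gain from insincere bidding. We determine how much of the gain they can remove when there are income effects. The good is divisible, the supply is a large multiple $L$ of the largest individual demand, marginal valuations fall at a rate bounded above and below, and income effects are bounded by a small constant $\eta$. If the good is normal, a pricing equilibrium can be selected so that no buyer gains more than $O(\eta^2/L^4)$ by misreporting. With at least $4L$ buyers, this rate is the best possible among all deterministic, efficient, individually rational mechanisms that pay no subsidies, while uniform pricing has rate $1/L^2$. If the good may be inferior, the best rate for such mechanisms is unchanged, but the best rate for pricing equilibria becomes $\eta^2/L^2$.

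*JEL Classification Numbers:* D44, D47, D51.

*Keywords:* multi-unit auctions, pricing equilibrium, income effects, approximate incentive compatibility.

## 1 Introduction

In a uniform price auction a buyer gains by understating his demand, because this lowers the price of the units he keeps. The Vickrey (1961) auction removes the temptation by giving him a discount. Bikhchandani and Ostroy (2006) show that the remedy is itself a market equilibrium. With quasi-linear preferences and diminishing marginal utility, the ascending auction of Ausubel (2004) stops at nonlinear and non-anonymous prices at which the buyers and the seller all optimize. Each buyer pays the opportunity cost of his purchase and so receives his marginal product. They call this a *marginal product (mp) pricing equilibrium*.

The definition of a pricing equilibrium does not require quasi-linearity. Under unit demand, neither does incentive compatibility (Demange and Gale 1985). With multi-unit demand, however, the discount given to one buyer changes what he wants to buy, and hence what the others pay. Baisa (2020) and Shinozaki, Kazumura, and Serizawa (2025) prove that on rich domains with income effects no efficient, individually rational mechanism without subsidies is incentive compatible. Dobzinski, Lavi, and Nisan (2012) and Goel, Mirrokni, and Paes Leme (2015) obtain related impossibilities for budget constraints.

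These theorems say that some gain from misreporting remains, but not how much. We ask what nonlinear and non-anonymous prices are worth once they cannot remove the gain altogether. Can they improve on a uniform price by more than a constant factor? Is the marginal product still the right target?

We answer for a divisible good whose supply $L$ is large relative to individual demand. Marginal valuations fall at a rate bounded above and below, and income effects are at most a small constant $\eta$. The table gives the worst-case gain from a unilateral deviation when the good is normal and there are at least $4L$ buyers.

| Rule | Order of the gain |
|---|---|
| Ausubel's ascending auction | at least $\eta/L$ |
| Uniform price | $1/L^2$ |
| Any selection of mp pricing equilibrium | at least $\eta^2/L^2$ |
| Best selection of pricing equilibrium | $\eta^2/L^4$ |

Thus the richer prices double the exponent, but only if buyers are not always given their marginal products. No deterministic, efficient, individually rational mechanism without subsidies does better than the last row. For normal goods, therefore, insisting on a pricing equilibrium costs nothing in the order of the gain. If inferior goods are admitted, it costs a factor of $L^2$.

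Roberts and Postlewaite (1976) showed that the gain from manipulating Walrasian prices vanishes in large economies, and Azevedo and Budish (2019) treat other mechanisms. The order $1/L^2$ for a uniform price is the familiar square of a buyer's price impact. Kovalenkov (2002), Hashimoto (2018), and Andreyanov and Sadzik (2021) keep incentives exact and give up some efficiency. We keep efficiency and feasibility exact and minimize the gain from misreporting, as Day and Milgrom (2008) do for core-selecting auctions with quasi-linear bidders. To our knowledge, the optimal rate has not previously been determined in the presence of income effects.

Several ingredients are borrowed. Charging a buyer the area under his rivals' inverse demand is Vickrey's idea. Baisa's (2020) two-bidder mechanism, like ours, uses a fixed point to account for the effect of payments on demand. The treatment of indifference curves as quasi-linear valuations follows Baldwin et al. (2023). Lemma 6 below is an approximate version, with income effects, of the uniqueness theorem of Holmström (1979).

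Section 2 gives an example. Section 3 defines pricing equilibrium with income effects and evaluates the three familiar rules. Section 4 contains the main theorem, and Section 5 concludes. Proofs of the lemmas and propositions are in the Appendix.

## 2 An example

**Example 1:** There are $L$ units of a divisible good and $n=4L$ identical buyers. A buyer who holds $z$ and has paid $t$ values a further increment at the rate $1-3z-\eta t$, where $\eta>0$ is small. Under symmetric treatment each buyer gets $1/4$.

In Ausubel's auction a clock price $q$ rises from zero until the demands $d_b(q)$ sum to at most $L$. By the time the price is $q$, buyer $b$ has clinched
$$a_b(q)=\Big(L-\sum_{j\ne b}d_j(q)\Big)^+,$$
and he pays for each increment at the price at which it was clinched. Completing a purchase of $z$ at the current price would bring his payment to $qz-R_b(q)$, where $R_b(q)=\int_0^q a_b$. A *sincere* buyer demands the best $z$ on these terms.

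Suppose that everyone is sincere, so that $R_b=R$ is common to all. A buyer's clinched quantity reaches $s\in[0,1/4]$ when each rival demands $d_s=(L-s)/(n-1)$. This happens at the price
$$q_s=\frac{1-3d_s+\eta R(q_s)}{1+\eta d_s}.\tag{1}$$
Since $R$ is nondecreasing, $q_s$ rises with $s$ at rate at least $1/(2L)$. Hence
$$R(q_s)\ge \tfrac s2\,(q_s-q_{s/2})\ge \frac{s^2}{8L}.$$

Now let one buyer demand $1$ until he has clinched $1/4$, and then drop to $1/4$. His rivals clinch nothing before the end, because $1+(n-2)/4>L$. So (1) holds with $R=0$. He receives the same quantity as before and saves
$$\int_0^{1/4}\frac{\eta R(q_s)}{1+\eta d_s}\,ds\ \ge\ \frac{\eta}{3072\,L}.$$
By denying his rivals their discounts he has made them poorer and less eager. Related manipulations appear in Goel, Mirrokni, and Paes Leme (2015) and Levin and Skrzypacz (2016).

The following informal account may help with the other exponents. When a buyer faces a fixed menu, his gain is roughly the square of the gap between his marginal valuation and the slope of the menu. A uniform price leaves a gap of order $1/L$. Closing it requires discounts of order $1/L$ that depend on the slope of market demand. By changing the slope of his own demand, a buyer changes everyone's discount by order $1/L^2$, and so moves the price by order $\eta/L^2$. A menu cannot charge him for this, since he need not change his quantity. Squaring the remaining gap gives $\eta^2/L^4$.

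## 3 Pricing equilibrium and opportunity costs

A seller has an integer quantity $L$ of a divisible good and cares only about revenue. The buyers are $N=\{1,\dots,B\}$, with $B\ge2$. An *outcome* gives each buyer a quantity $z_b\in[0,1]$ and a payment $t_b$, with $\sum_b z_b\le L$.

A buyer is described by his marginal valuation $m(z,t)$. Fix $K\ge7$. Let $D$ be the set of functions $m:[0,1]\times\mathbb R\to[-K,K]$ such that, for all $z<z'$ and all $t,t'$,
$$\frac1K\le\frac{m(z,t)-m(z',t)}{z'-z}\le K,\qquad |m(z,t)-m(z,t')|\le\eta|t-t'|,\qquad m(1,t)\le0 .$$
Quasi-linearity is the case $\eta=0$. Let $D^+\subset D$ consist of the functions that are nonincreasing in $t$. For these the good is (weakly) *normal*.

Indifference curves are the solutions of $h'(z)=m(z,h(z))$ on $[0,1]$, and lower curves are preferred. The *surplus* $\pi(z,t)$ from a bundle is its cash equivalent, namely $-h(0)$ for the curve $h$ through $(z,t)$. The curve $u$ through $(0,0)$ gives the buyer's reservation values.

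**Conventions.** Throughout, $0<\eta\le\eta_0$ and $L\ge L_0$, where $\eta_0\le1/(16K^2)$ is sufficiently small and $L_0$ is sufficiently large. Both depend only on $K$. So do the constants in $O(\cdot)$ and the positive constant $\kappa$, whose value may change from one use to the next. By Gronwall's inequality, the vertical distance between two of a buyer's indifference curves varies by a factor of at most $e^\eta\le2$.

**Definition:** An outcome is a *pricing equilibrium* if there are functions $p_b:[0,1]\to\mathbb R_+$, with $p_b(0)=0$ and $p_b(z_b)=t_b$, such that

- each $z_b$ maximizes $\pi_b(z,p_b(z))$ over $z\in[0,1]$;
- $(z_b)$ maximizes $\sum_b p_b(z_b')$ over feasible assignments $(z'_b)$.

Call $f:[0,1]\to[-K,K]$ a *bid curve* if $f(1)\le0$ and its difference quotients lie in $[-2K,-1/(2K)]$. If $m\in D$ and $T$ is $2K$-Lipschitz, then $m(z,T(z))$ is a bid curve. In particular, the slope of an indifference curve is a bid curve.

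A price $p\ge0$ and quantities $(x_j)$ *clear* the bid curves $(f_j)$ at supply $y>0$ if
$$\sum_j x_j\le y\ \text{ with equality if }p>0,\qquad f_j(x_j)\le p\ \text{ with equality if }x_j>0 .$$
The second condition defines $j$'s demand at $p$. Demand is continuous, strictly decreasing where positive, and zero at $K$. So exactly one clearing pair exists.

**Lemma 1** *Let $(p,x)$ clear $(f_j)$ at $y$, let $(\tilde p,\tilde x)$ clear $(\tilde f_j)$ at $\tilde y$, and put $e_j=\tilde f_j(x_j)-f_j(x_j)$.*

*(i) If the curves are the same and $\tilde y\ge y$, then $0\le p-\tilde p\le2K(\tilde y-y)/y$.*

*(ii) If $\tilde y=y$, then $\tilde p-p\le\max_j e_j^+$ and $|\tilde p-p|\le\max_j|e_j|$.*

*(iii) In all cases, $\tilde x_j-x_j\le2K(e_j+p-\tilde p)^+$ and $|\tilde x_j-x_j|\le2K(|e_j|+|p-\tilde p|)$.*

Given an outcome, let $h_b$ be $b$'s indifference curve through $(z_b,t_b)$. The outcome is Pareto *efficient* for the buyers and the seller if and only if its assignment maximizes $\sum_b h_b$. Equivalently, some price $p$ and the quantities $(z_b)$ clear the curves $(h_b')$ at $L$. We call $p$ the *marginal price*. By strong concavity,
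$$h_b(z)\le t_b+p(z-z_b)-\frac{(z-z_b)^2}{4K},\qquad z\in[0,1].\tag{2}$$

Let $H_{-b}(y)$ be the price that clears $(h_j')_{j\ne b}$ at $y$. At an efficient outcome, the *opportunity cost* of $b$'s purchase is
$$\phi_b=\int_{L-z_b}^{L}H_{-b}(y)\,dy .$$
This is the most that the other buyers, starting from their own bundles, would pay for it. Since $H_{-b}(L-z_b)=p$, we have $0\le\phi_b\le pz_b$.

The next proposition applies the "buyers are substitutes" argument of Bikhchandani and Ostroy (2002) to the curves $h_b$.

**Proposition 1** *An outcome is a pricing equilibrium if and only if it is efficient, every surplus is nonnegative, and $t_b\ge\phi_b$ for all $b$. There is a pricing equilibrium with $t_b=\phi_b$ for all $b$.*

An equilibrium of the last kind is an *mp pricing equilibrium*.

### 3.1 Three familiar rules

A *mechanism* on $D$ or $D^+$ assigns an outcome to each profile of reports from that domain. It is deterministic, but need not be continuous or symmetric. It is *admissible* if, according to the reports, its outcome is always efficient and all surpluses and payments are nonnegative. By Proposition 1, any selection of pricing equilibrium is admissible.

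The *gain* of a mechanism is the supremum, over profiles, buyers and reports in the domain, of the increase in true surplus that one buyer obtains by misreporting.

**Proposition 2** *Let the domain be $D^+$ and let $B\ge4L$.*

*(i) The uniform price (Walrasian) mechanism has gain $O(1/L^2)$ and at least $\kappa/L^2$.*

*(ii) Every selection of mp pricing equilibrium has gain at least $\kappa\eta^2/L^2$.*

*(iii) Sincere bidding in Ausubel's auction ends at a pricing equilibrium. At some profile, a buyer with sincere rivals gains at least $\kappa\eta/L$ by using another nonincreasing demand schedule.*

The deviation in (iii) is a strategy in the ascending auction, not a report in $D^+$. The upper bound in (i) covers such deviations as well, provided the market clears with the other buyers on their demand curves.

## 4 The least gain from misreporting

Our main result is the following.

**Theorem 1** *Under the conventions of Section 3:*

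*(1) There is an admissible mechanism on $D$ with gain $O(\eta^2/L^4)$ that selects a pricing equilibrium whenever all reports are in $D^+$.*

*(2) If $B\ge4L$, every admissible mechanism on $D^+$ or $D$ has gain at least $\kappa\eta^2/L^4$.*

*(3) There is a selection of pricing equilibrium on $D$ with gain $O(\eta^2/L^2)$. If $B\ge4L$, every selection of pricing equilibrium on $D$ has gain at least $\kappa\eta^2/L^2$.*

We construct the mechanisms first and then turn to the lower bounds.

### 4.1 Prices that anticipate discounts

With income effects, an inverse demand curve cannot be specified without saying what the buyers pay. We use a curve along which they receive the discounts implied by the curve itself.

**Lemma 2** *For each nonempty $S\subseteq N$ there is a unique continuous $P_S:[1,\infty)\to[0,K]$ such that, for every $y$, the price $P_S(y)$ clears the bid curves*
$$z\mapsto m_j\Big(z,\int_y^{y+z}P_S\Big),\qquad j\in S,$$
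*at supply $y$. The function $P_S$ is nonincreasing. On $[L-1,\infty)$, the price, the clearing quantities and the corresponding payments are $O(1/L)$-Lipschitz in $y$.*

Write $P=P_N$ and $P_{-b}=P_{N\setminus\{b\}}$. For $S=N$, denote the clearing quantities by $x_j(y)$ and the payments by $\tau_j(y)=\int_y^{y+x_j(y)}P$. Abbreviate $x_j=x_j(L)$ and $\tau_j=\tau_j(L)$.

Removing a buyer together with his purchase leaves the price almost unchanged.

**Lemma 3** *For all $b$, $y\ge L$ and $s\in[0,1]$,*
$$P(y)-P_{-b}\big(y-x_b(y)\big)=O(\eta/L^2),$$
$$P(y+s)-P_{-b}\big(y-x_b(y)+s\big)=O(1/L^2).$$

For a surcharge $\gamma\in[0,1/L]$, the mechanism $M_\gamma$ is defined as follows.

**Step 1:** From the reports of the other buyers, compute $b$'s menu
$$T_b(z)=\gamma z+\int_{L-z}^{L}P_{-b}(y)\,dy .$$

**Step 2:** Cap the menu at $b$'s reported reservation values: $\hat T_b=\min\{T_b,u_b\}$.

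**Step 3:** Let $p$ and $(z_b)$ clear the bid curves $m_b(z,\hat T_b(z))$ at $L$. Buyer $b$ receives $z_b$ and pays $t_b=\hat T_b(z_b)$.

On quasi-linear reports, $M_0$ is the Vickrey auction. In general, Step 3 does not give a buyer his favorite point on his menu. It moves him along the menu as far as exact efficiency requires. The next lemma bounds the cost of doing so.

**Lemma 4** *$M_\gamma$ is admissible on $D$ and has gain $O\big((\gamma+\eta/L^2)^2\big)$. With $\rho=\gamma+1/L^2$, its outcome satisfies*
$$p-P(L)=O(\eta\rho),\qquad z_b-x_b=O(\eta\rho),\qquad t_b-\tau_b=O(\rho).\tag{3}$$

The surcharge is there to cover opportunity costs. Along $P_{-b}$, the other buyers become better off as their supply grows. Along $H_{-b}$, their utilities are held fixed. For a normal good the first curve therefore lies above the second, up to a small error. For an inferior good it may lie below.

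**Lemma 5** *There is a constant $A$, depending only on $K$, such that:*

*(i) with $\gamma=2A\eta/L^2$, $M_\gamma$ selects a pricing equilibrium on $D^+$;*

*(ii) with $\gamma=A\eta/L$, $M_\gamma$ selects a pricing equilibrium on $D$.*

Lemmas 4 and 5 prove part (1) of Theorem 1 and the upper bound in part (3).

### 4.2 Lower bounds

Fix $\theta\in\{\eta,-\eta\}$. A *test type* $(\alpha,\beta)\in[0,2]\times\{3,6\}$ has
$$m(z,t)=\alpha-\beta z-\theta t,$$
with $t$ truncated to $[-20,20]$. Test types belong to $D$, and to $D^+$ if $\theta=\eta$. They satisfy $|m|\le7$. So admissible payments lie in $[0,7]$, and indifference curves through the resulting bundles never reach the truncation. At these bundles,
$$\pi(z,t)=\int_0^z(\alpha-\beta s)e^{\theta s}\,ds-te^{\theta z}.\tag{4}$$
A *test profile* is a profile of test types with a common $\theta$.

**Lemma 6** *If two admissible mechanisms have gain at most $\varepsilon$, then at every test profile in their common domain their quantities, payments, marginal prices and opportunity costs differ by $O(\sqrt\varepsilon)$.*

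By Lemma 4, any admissible mechanism with gain $\varepsilon$ therefore agrees with $M_0$ on test profiles to within
$$O(\sqrt\varepsilon+\eta/L^2).\tag{5}$$

Let $n=4L\le B$. A test profile is *balanced* if $|\alpha_b-(1+\beta_b)/4|\le1/1000$ for $b\le n$ and $\alpha_b=0$ for $b>n$. Let $m^0$ be the balanced profile in which the first $n$ buyers have type $(1,3)$ and the rest have type $(0,3)$. Put $\sigma=\sum_{b\le n}1/\beta_b$, and call $r_b=pz_b-t_b$ the *discount* of buyer $b$.

**Lemma 7** *At a balanced profile:*

*(i) in every efficient outcome, the marginal price and the quantities of buyers $b\le n$ are within $1/500$ of $1/4$, and the other quantities are zero;*

*(ii) under $M_0$, $\ 0.98\le32\sigma r_b\le1.02$ for $b\le n$;*

*(iii) under $M_0$ at $m^0$, $\ (t_b-\phi_b)/\theta\ge\kappa/L$ for $b\le n$.*

Take $\theta=-\eta$. By (iii), $M_0$ has $\phi_b-t_b\ge\kappa\eta/L$ at $m^0$, whereas a pricing equilibrium has $\phi_b-t_b\le0$. By (5), a selection of pricing equilibrium must have $\sqrt\varepsilon+\eta/L^2\ge\kappa\eta/L$. As $L$ is large, this proves the lower bound in part (3).

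For part (2), we steepen the buyers' marginal valuations one buyer at a time, each time pivoting around that buyer's current bundle. Incentives allow the price to move by only $O(\sqrt\varepsilon)$ at each step. Over the $n$ steps, however, the discounts roughly double, and the price must move by order $\eta/L$ to offset their effect on demand.

**Lemma 8** *If $B\ge4L$, every admissible mechanism on $D^+$ has gain at least $\kappa\eta^2/L^4$.*

A mechanism on $D$ restricts to one on $D^+$, so this completes the proof of Theorem 1.

## 5 Concluding remarks

Under quasi-linearity, opportunity cost plays two roles. It is the least payment the seller accepts in equilibrium, and it is the payment that induces sincere bidding. Income effects separate the two by as much as order $\eta/L$. For a normal good the payment called for by incentives is essentially the larger, so it can be sustained by market clearing prices. For an inferior good it can be the smaller, and the seller would then prefer to exclude the buyer.

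The mechanisms $M_\gamma$ are direct. They have an ascending structure, in that the equation for $P_S(y)$ involves only the prices at larger supplies, which are lower. This suggests running one clock for each economy without a buyer, as in Ausubel (2006). We have not shown that such an implementation keeps the rate when arbitrary bids are allowed.

Our upper bounds use the smallness of $\eta$ relative to the curvature of preferences. Our lower bounds use individual rationality and the absence of subsidies to fix the level of payments. The rates without these restrictions, and for several goods, remain open.

## 6 Appendix

**Proof of Lemma 1:** (i) Demand is nonincreasing, so $\tilde p\le p$. If $p>0$, at least $y$ buyers have $x_j>0$. Each of them raises his demand by at least $(p-\tilde p)/(2K)$, and the total increase is at most $\tilde y-y$.

(iii) If $\tilde x_j>x_j$, then
$$\tilde p=\tilde f_j(\tilde x_j)\le p+e_j-\frac{\tilde x_j-x_j}{2K}.$$
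If $\tilde x_j<x_j$, then
$$\tilde p\ge\tilde f_j(\tilde x_j)\ge p+e_j+\frac{x_j-\tilde x_j}{2K}.$$

(ii) Suppose $\tilde p>p+\max_j e_j^+$. Then $\sum_j\tilde x_j=y$, and $\tilde x\le x$ by the first display. So $\tilde x=x$. Some $x_j$ is positive, which gives $\tilde p=p+e_j$, a contradiction. If $\tilde p<p-\max_j|e_j|$, then $\sum_j x_j=y$ and $\tilde x\ge x$ by the second display, with the same contradiction. ∎

**Proof of Proposition 1:** Let $G(S)$ be the maximum of $\sum_{b\in S}h_b(z_b')$ over feasible assignments. Let $\bar d_b(q)$ be the demand of the curve $h_b'$ at price $q$. The derivative of such a maximum with respect to supply is the clearing price. Hence
$$G(S)=\sum_{b\in S}h_b(0)+\int_0^K\min\Big\{L,\sum_{b\in S}\bar d_b(q)\Big\}\,dq,\tag{6}$$
which shows that $G$ is submodular. For the same reason, at an efficient outcome
$$G(N)=\sum_b t_b,\qquad G(N)-G(N\setminus\{b\})=t_b-\phi_b .$$

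In a pricing equilibrium, buyer optimization gives $p_b\ge h_b$, so $h_b(0)\le0$. Seller optimization then gives $\sum_b t_b\ge G(S)$ for every $S$. Taking $S=N$ yields efficiency, and taking $S=N\setminus\{b\}$ yields $t_b\ge\phi_b$.

Conversely, assume the three conditions and put $p_b=h_b^+$. Then $p_b(0)=0$, $p_b(z_b)=t_b$, and buyers optimize. The revenue from any assignment is at most $G(S)$, where $S$ is the set of buyers paying a positive amount. By submodularity,
$$G(N)-G(S)\ge\sum_{b\notin S}(t_b-\phi_b)\ge0 .$$
So the seller optimizes.

For existence, take a surplus vector $\pi\in[0,K]^B$ and let $h_b$ be the curve with $h_b(0)=-\pi_b$. By (6), the map with coordinates $\pi_b+G(N)-G(N\setminus\{b\})$ sends $[0,K]^B$ continuously into itself. At a Brouwer fixed point, choose an assignment attaining $G(N)$ and set $t_b=h_b(z_b)$. The outcome is efficient and $t_b=\phi_b$ for all $b$. ∎

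**Proof of Lemma 2:** For continuous $Q:[1,\infty)\to[0,K]$, let $\Phi Q(y)$ be the price that clears the curves $m_j(z,\int_y^{y+z}Q)$, $j\in S$, at $y$. By Lemma 1(ii), $\Phi$ contracts the supremum norm by the factor $\eta$. This gives uniqueness.

Let $X$ be the closed set of those $Q$ with
$$|Q(y')-Q(y)|\le4K(y'-y)/y\quad\text{for all }y<y' .$$
For $Q\in X$, the bid curves at $y$ and $y'$ differ at quantity $z$ by at most
$$4K\eta z\,(y'-y)/y.\tag{7}$$
By Lemma 1(i) and (ii), $|\Phi Q(y')-\Phi Q(y)|\le(2K+4K\eta)(y'-y)/y$. So $\Phi$ maps $X$ into itself and has a fixed point $P_S\in X$. The Lipschitz bound for quantities follows from Lemma 1(iii), and the bound for payments follows from the other two.

Suppose that $y<y'$ and $P_S(y')>P_S(y)$. Then all of $y'$ is sold, so total quantity rises by at least $y'-y$. But by (7) and the first inequality of Lemma 1(iii), it rises by at most $8K^2\eta(y'-y)\le(y'-y)/2$. Hence $P_S$ is nonincreasing. ∎

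**Proof of Lemma 3:** Let $\Delta=\sup_{y\ge L}|P(y)-P_{-b}(y-x_b(y))|$. Both $P_{-b}$ and $x_b(\cdot)$ are $O(1/L)$-Lipschitz. Applying the definition of $\Delta$ at $y+s$ therefore gives
$$\big|P(y+s)-P_{-b}(y-x_b(y)+s)\big|\le\Delta+O(1/L^2).\tag{8}$$

Consider the buyers other than $b$, with supply $y-x_b(y)$. When a purchase of $z$ costs $\int_0^zP(y+s)\,ds$, their clearing price is $P(y)$. When it costs $\int_0^zP_{-b}(y-x_b(y)+s)\,ds$, their clearing price is $P_{-b}(y-x_b(y))$. By (8) and Lemma 1(ii),
$$\Delta\le\eta\big(\Delta+O(1/L^2)\big).$$
Thus $\Delta=O(\eta/L^2)$, and (8) gives the second claim. ∎

**Proof of Lemma 4:** *Admissibility.* The capped menus are $2K$-Lipschitz, so Step 3 is well defined. Since $h_b'(z_b)=m_b(z_b,t_b)$, the outcome is efficient with marginal price $p$. Surpluses are nonnegative because $t_b\le u_b(z_b)$. If the cap binds, then $h_b=u_b$, and (2) at $z=0$ gives
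$$t_b\ge pz_b+z_b^2/(4K).\tag{9}$$
Otherwise $t_b=T_b(z_b)$. In either case $t_b\ge0$.

*The estimates (3).* Lemma 3 gives $T_b(x_b)=\tau_b+O(\rho)$. We claim that also $\tau_b\le u_b(x_b)$. This is trivial if $x_b=0$. If $x_b>0$, the indifference curve through $(x_b,\tau_b)$ is concave with slope $P(L)$ at $x_b$. Its value at zero is therefore at most $\tau_b-P(L)x_b$, which is nonpositive because $P$ is nonincreasing. This proves the claim, and so $\hat T_b(x_b)=\tau_b+O(\rho)$.

Now apply Lemma 1(ii) and (iii) to the curves cleared by $P(L)$ and the curves of Step 3. Here $e_b=O(\eta\rho)$, and (3) follows.

*The gain.* By (3) and Lemma 3, at every profile,
$$|T_b'(z_b)-p|=|\gamma+P_{-b}(L-z_b)-p|\le w,$$
where $w=O(\gamma+\eta/L^2)$ does not depend on the profile. The menu $T_b$ is convex, so $T_b(z_b)\le(p+w)z_b$. By (9), the cap lowers a payment by at most
$$wz_b-z_b^2/(4K)\le Kw^2 .$$

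Let $(z_b,t_b)$ be $b$'s bundle when he reports truthfully. Convexity and (2) give, for every $z$,
$$T_b(z)\ge t_b+p(z-z_b)-w|z-z_b|\ge h_b(z)-Kw^2 .$$
A misreport does not change $T_b$. It therefore yields a bundle $(z,t)$ with $t\ge h_b(z)-2Kw^2$, and raises his surplus by at most $4Kw^2$. ∎

**Proof of Lemma 5:** Consider the outcome of $M_\gamma$. For $y=L+s$ with $s\in[0,1]$, put
$$g_j(s)=h_j(x_j(y))-\tau_j(y).$$
We first show that
$$g_j(s)=\int_0^{x_j}\big[P(L+v)-P(L+s+v)\big]\,dv+O(\rho).\tag{10}$$

Let $\xi=x_j(y)-x_j=O(1/L)$. By the Lipschitz bound on $P$,
$$\tau_j(y)=\int_0^{x_j}P(L+s+v)\,dv+P(L)\xi+O(1/L^2).$$
By (3), $h_j(x_j)=\tau_j+O(\rho)$. Suppose $\xi\ne0$. Then one of $x_j$ and $x_j(y)$ is positive, so $m_j=P(L)+O(1/L)$ at one of the bundles $(x_j,\tau_j)$ and $(x_j(y),\tau_j(y))$. Since $\rho=O(1/L)$, the graph of $h_j$ between the two quantities lies within $O(1/L)$ of both bundles. So $h_j'=P(L)+O(1/L)$ there. Whether or not $\xi=0$, we obtain
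$$h_j(x_j(y))=\tau_j+P(L)\xi+O(\rho).$$
Subtracting gives (10). As $P$ is nonincreasing, it follows that $-O(\rho)\le g_j(s)\le O(1/L)$.

The price $P(y)$ and the quantities $(x_j(y))_{j\ne b}$ clear the other buyers' curves from Lemma 2 at supply $y-x_b(y)$. At these quantities, the curves $h_j'$ exceed those curves by
$$e_j=m_j\big(x_j(y),\tau_j(y)+g_j(s)\big)-m_j\big(x_j(y),\tau_j(y)\big).$$
On $D$ we have $e_j\le O(\eta/L)$. On $D^+$, where $m_j$ is nonincreasing in the payment, we have $e_j\le O(\eta\rho)$. By Lemmas 1(ii) and 3, $H_{-b}-P_{-b}$ satisfies upper bounds of the same orders at $y-x_b(y)$.

As $s$ runs over $[0,1]$, the points $y-x_b(y)$ cover $[L-x_b,L]$. Both $H_{-b}$ and $P_{-b}$ are $O(1/L)$-Lipschitz on $[L-1,L]$, and $z_b-x_b=O(\eta\rho)$. Hence there is a constant $A$, independent of $\gamma\in[0,1/L]$, such that throughout $[L-z_b,L]$,
$$H_{-b}-P_{-b}\le\begin{cases}A\eta(\gamma+1/L^2)&\text{on }D^+,\\ A\eta/L&\text{on }D.\end{cases}$$

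Take $\eta_0\le1/(2A)$. The surcharges in (i) and (ii) are then at most $1/L$ and at least as large as the respective right-hand sides. So $T_b(z_b)\ge\phi_b$. If the cap binds, (9) gives $t_b\ge pz_b\ge\phi_b$ instead. Proposition 1 now applies. ∎

**Proof of Lemma 6:** All the quantities being compared are bounded, and the case $\varepsilon=0$ follows by taking limits. So assume $0<\varepsilon\le1$.

Fix $\theta$, and let $\Delta$ be the supremum, over test profiles and buyers, of the absolute difference between the surpluses in the two mechanisms. It is finite by admissibility. At any test profile the curves $h_b$ in the two outcomes differ by at most $2\Delta$, so their slopes differ by at most $2\eta\Delta$. By Lemma 1, the quantities, the marginal prices and the functions $H_{-b}$ differ by $O(\eta\Delta)$. Payments and opportunity costs therefore differ by $O(\Delta)$. It remains to show that $\Delta=O(\sqrt\varepsilon)$.

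Fix one mechanism, a buyer of type $(\alpha,\beta)$, and the other reports. For $i=0,\dots,J$, let $\pi^i$ and $z^i$ be his surplus and quantity when he has, and reports, type $(i\alpha/J,\beta)$. By (4) and admissibility, $\pi^0=0$. Put $E(z)=\int_0^ze^{\theta s}ds$. Letting adjacent types imitate each other gives
$$\frac\alpha J E(z^i)-\varepsilon\le\pi^{i+1}-\pi^i\le\frac\alpha J E(z^{i+1})+\varepsilon .$$
Summing with $J=\lceil\varepsilon^{-1/2}\rceil$,
$$\pi^J=\frac\alpha J\sum_{i<J}E(z^i)+O(\sqrt\varepsilon).$$
Subtracting the same formula for the other mechanism gives $\Delta\le O(\eta\Delta)+O(\sqrt\varepsilon)$. Since $\eta_0$ is small, $\Delta=O(\sqrt\varepsilon)$. ∎

**Proof of Lemma 7:** (i) Consider the reference curves $(1+\beta_b)/4-\beta_bz$ for $b\le n$ and $-\beta_bz$ for $b>n$. At supply $L$ they clear at price $1/4$, with quantities $1/4$ and $0$ respectively. Any bid curves of the form $m_b(z,T(z))$ differ from them by at most $1/1000+20\eta$.

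By Lemma 1, the clearing price of such curves at any supply in $[L,L+2]$ is within $1/1000+O(\eta+1/L)$ of $1/4$. Buyers $b>n$ then demand nothing. Buyers $b\le n$ have positive demands $z_b$ with
$$\beta_b|z_b-1/4|\le2/1000+O(\eta+1/L).$$
This proves (i), and the same bounds for $P(y)$ and $x_b(y)$ on $[L,L+2]$.

(ii) On that interval, $\beta_bx_b(y)=\alpha_b-P(y)-\theta\tau_b(y)$ for $b\le n$. Divide by $\beta_b$, sum over $b\le n$, and use the Lipschitz bound on $\tau_b$. This gives
$$P(y)-P(y')=(1+O(\eta))\,\frac{y'-y}{\sigma},\qquad L\le y<y'\le L+2.\tag{11}$$
By (3) with $\gamma=0$,
$$r_b=\int_0^{x_b}\big[P(L)-P(L+s)\big]ds+O(1/L^2)=(1+O(\eta))\frac{x_b^2}{2\sigma}+O(1/L^2).$$
Since $\sigma=O(L)$ and $0.984\le(4x_b)^2\le1.017$, the claim follows.

(iii) By (ii) and (9), the cap does not bind. So
$$t_b-\phi_b=\int_{L-z_b}^L(P_{-b}-H_{-b}).$$
By symmetry, the buyers $j\le n$ have $z_j=1/4$, $x_j(y)=y/n$, a common curve $h_j$, and a common function $g_j=g$. By (10) and (11),
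$$g(s)=(1+O(\eta))\frac{s}{4\sigma}+O(1/L^2).$$
For $y=L+s$, the common slope $h_j'(y/n)$ equals $P(y)-\theta g(s)$, which is positive. It is therefore the clearing price $H_{-b}(y-y/n)$. By Lemma 3,
$$(P_{-b}-H_{-b})\Big(L-\tfrac14+s\big(1-\tfrac1n\big)\Big)=\theta g(s)+O(\eta/L^2).$$
Integrate over $[L-1/4,L]$ and use $\sigma=4L/3$. ∎

**Proof of Lemma 8:** Take $\theta=\eta$. Let the mechanism have gain $\varepsilon=\delta^2$. We may assume $\delta\le\eta/L^2$, since otherwise there is nothing to prove.

We construct balanced profiles $m^0,\dots,m^n$, and use the superscript $k$ for the outcome at $m^k$. To pass from $m^{k-1}$ to $m^k$, change buyer $k$'s type from $(1,3)$ to $(1+3z_k^{k-1},6)$. The two types have the same marginal valuation at his bundle in outcome $k-1$.

*The price moves slowly.* We show by induction that $m^k$ is balanced and that $p^k-p^{k-1}=O(\delta)$, with a constant independent of $k$.

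Comparison with the reference curves in the proof of Lemma 7 gives $p^0=1/4+O(\eta)$. The inductive hypothesis then gives $p^{k-1}=p^0+O(L\delta)=1/4+O(\eta)$. Write $(z,t)$ for buyer $k$'s bundle at $m^{k-1}$. Since $3z=1-p^{k-1}-\eta t$, his new intercept is $7/4+O(\eta)$. So $m^k$ is balanced.

Let $(z',t')$ be his bundle at $m^k$, and let $\pi$ be his old surplus function. By (4), his new surplus function exceeds $\pi$ at quantity $\zeta$ by $\Gamma(\zeta)=\int_0^\zeta3(z-s)e^{\eta s}ds$. Letting each of the two types imitate the other gives
$$\Gamma(z)-\Gamma(z')-\varepsilon\le\pi(z',t')-\pi(z,t)\le\varepsilon .$$
Now $\Gamma(z)-\Gamma(z')\ge\frac32(z-z')^2$. Hence $z'-z=O(\delta)$ and $|\pi(z',t')-\pi(z,t)|\le\varepsilon$. By (4), $t'-t=O(\delta)$.

Both quantities are positive by Lemma 7(i). So $p^{k-1}$ and $p^k$ are the new type's marginal valuations at $(z,t)$ and $(z',t')$, and they differ by $O(\delta)$. This completes the induction. In particular,
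$$p^k=p^0+O(L\delta),\qquad k=0,\dots,n.\tag{12}$$

*The discounts raise demand.* Fix $b\le n$. The equation $p^k=\alpha-\beta z_b^k-\eta t_b^k$ holds with his old type for $k\le b-1$ and with his new type for $k\ge b-1$. Substituting $t_b^k=p^kz_b^k-r_b^k$ and using (12),
$$(\beta+\eta p^0)\,z_b^k=\alpha-p^0+\eta r_b^k+O(L\delta).$$
Taking differences from $0$ to $b-1$ and from $b-1$ to $n$ gives
$$z_b^n-z_b^0=\eta\left[\frac{r_b^{b-1}-r_b^0}{3+\eta p^0}+\frac{r_b^n-r_b^{b-1}}{6+\eta p^0}\right]+O(L\delta).\tag{13}$$

By (5), these discounts are within $O(\eta/L^2)$ of those of $M_0$. Lemma 7(ii) therefore gives $0.97\le32\sigma r_b^k\le1.03$, where $\sigma$ falls from $n/3$ to $n/6$ along the sequence. In units of $1/(32n)$,
$$r_b^0\le3.09,\qquad r_b^{b-1}\ge2.91,\qquad r_b^n\ge5.82 .$$
The bracket in (13) equals
$$\frac{r_b^n-r_b^0}{6+\eta p^0}+(r_b^{b-1}-r_b^0)\Big(\frac1{3+\eta p^0}-\frac1{6+\eta p^0}\Big).$$
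In the same units this is at least $2.73/7-0.18/6=0.36$. Thus
$$z_b^n-z_b^0\ge\frac{\eta}{100\,n}-O(L\delta)\qquad\text{for every }b\le n .$$
At both profiles the quantities of these buyers sum to $L$. Hence $\delta\ge\kappa\eta/L^2$. ∎

**Proof of Proposition 2:** (i) By Lemma 1(ii), the map that sends $q\in[0,K]$ to the price clearing the curves $m_b(z,qz)$ at $L$ is a contraction. Its fixed point is the Walrasian price.

Suppose that a deviation by $b$ changes the price and his quantity from $(p,z)$ to $(p',z')$. Lemma 1(i) and (ii), applied to the other buyers, give
$$|p'-p|\le\eta|p'-p|+O(|z'-z|/L).$$
By (2),
$$p'z'\ge h_b(z')+\frac{(z'-z)^2}{4K}-O(|z'-z|/L)\ge h_b(z')-O(1/L^2).$$
This is the upper bound. For the lower bound, all discounts under a uniform price are zero, whereas those of $M_0$ at $m^0$ are at least $\kappa/L$ for $b\le n$. Apply (5).

(ii) Take $\theta=\eta$. An mp pricing equilibrium has $t_b-\phi_b=0$, whereas $M_0$ has $t_b-\phi_b\ge\kappa\eta/L$ at $m^0$ for $b\le n$. Apply (5).

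(iii) Sincere demand $d_b(q)$ is the demand at $q$ of the curve $m_b(z,qz-R_b(q))$. It is Lipschitz in $(q,R_b)$, so the equations $R_b'=a_b$ have a unique solution. If the auction stops at price zero, all payments and opportunity costs vanish and Proposition 1 applies. Suppose that it stops at $p>0$.

During the auction $a_b\le d_b\le1$. So $m_b(z,qz-R_b(q))-q$ decreases in $q$, demands fall, and clinched quantities rise to $z_b$. The outcome is efficient with marginal price $p$. Since $t_b\le pz_b$, (2) shows that surpluses are nonnegative.

For $q\le p$, the inequality $a_j\le z_j$ gives $qz_j-R_j(q)\le t_j$. The bundle that $j$ demands at $q$ is therefore at least as good as his final bundle, and lies on or below $h_j$. By normality, $h_j'(d_j(q))\le q$. In the notation of (6), this says $\bar d_j(q)\le d_j(q)$. Consequently,
$$t_b=\int_0^p\Big[\min\Big\{L,\sum_{j\ne b}d_j(q)\Big\}-(L-z_b)\Big]dq\ \ge\ \int_0^p\Big[\min\Big\{L,\sum_{j\ne b}\bar d_j(q)\Big\}-(L-z_b)\Big]dq=\phi_b .$$
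By Proposition 1, the outcome is a pricing equilibrium.

The profitable deviation is that of Example 1, with any additional buyers of type $(0,3)$. ∎
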